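\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue}

\newcommand{\op}{\operatorname{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Xr}{X^{\mathrm{red}}}
\newcommand{\Yb}{Y^{\mathrm{blue}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Robust Gaussian Graph Matching via a Pruned Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the hidden vertex correspondence between two Gaussian Wigner matrices with constant correlation $\rho$, after an adversary has rewritten an $\epsilon n\times\epsilon n$ principal submatrix of each. Li showed, by analyzing a message passing iteration, that exact recovery is possible in polynomial time when $\epsilon=o((\log n)^{-20})$. We give a short proof of this theorem using a different algorithm. The same proof covers every $\epsilon\le\rho^2/1000$.

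The algorithm guesses a constant number of seeds, uses them to discard most vertex pairs, and solves a semidefinite program on the pairs that remain. It is modeled on the method of Alon, Krivelevich and Sudakov for finding a planted clique. The analysis rests on one operator norm estimate, which we derive from the textbook bound on the norm of a Wigner matrix.
\end{abstract}

\section{Introduction}

This paper concerns the alignment of two correlated random matrices, viewed as weighted complete graphs, when some of their entries have been chosen by an adversary. We begin with the model without corruption.

\begin{defn}[Correlated Gaussian Wigner model]
Let $\pi_*$ be an unknown permutation of $[n]=\{1,\ldots,n\}$. Two symmetric $n\times n$ matrices $A,B$ are correlated Gaussian Wigner matrices with correlation $\rho$ if the pairs $(A_{i,j},B_{\pi_*(i),\pi_*(j)})$, $i<j$, are independent standard bivariate normal vectors with correlation $\rho$. The diagonal entries play no role.
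\end{defn}

Ding and Li \cite{DL22} proved that $\pi_*$ can be found from $(A,B)$ in polynomial time for every constant $\rho>0$. Li \cite{Li24} then studied the following adversarial version of the problem.

\begin{defn}[Corruption]
An $\epsilon$-corruption of $(A,B)$ is a pair $(A',B')=(A+E,B+F)$, where $E$ and $F$ are symmetric and vanish outside $Q\times Q$ and $R\times R$ respectively, for some sets $Q,R\subset[n]$ of size at most $\epsilon n$. All of $E,F,Q,R$ are unknown to the algorithm and may depend on $A$, $B$ and $\pi_*$.
\end{defn}

The main theorem of \cite{Li24} says that, for constant $\rho$ and $\epsilon=o((\log n)^{-20})$, a polynomial time algorithm recovers $\pi_*$ from $(A',B')$ with probability $1-o(1)$. Our purpose is to give a simple proof of that theorem. With no additional work the proof allows $\epsilon$ to be a small constant, a case left open in \cite[Section~4]{Li24}.

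\begin{thm}\label{MAIN-THM}
Let $\rho\in(0,1)$ be a constant and let $\epsilon\le\rho^2/1000$. There is a deterministic algorithm (Algorithm~\ref{algo}) with running time $O(n^C)$, where $C=C(\rho)=O(\rho^{-2}\log(2/\rho))$, such that the following holds. With probability $1-o(1)$ over correlated Gaussian Wigner matrices $(A,B)$ with correlation $\rho$, the algorithm outputs $\pi_*$ on every $\epsilon$-corruption $(A',B')$ of $(A,B)$.
\end{thm}

The proof uses no earlier result on graph matching. It relies on four textbook facts, each stated where it is needed: the formula for the correlation of Gaussian signs, Hoeffding's inequality, the norm bound for a Wigner matrix, and the ellipsoid method.

\subsection{Related works}

{\em Random graph matching.} Tree counting gives efficient matching when the squared correlation exceeds Otter's constant \cite{MWXY23}. Arbitrarily small constant correlation was reached in \cite{DL22,DL23} by guessing a constant number of seeds and then iteratively building vertex features of growing dimension. More recently, Huang, Jiao, Li and Li \cite{HJLL26} handled any constant correlation in uncorrupted random geometric graphs, replacing the iteration by counts of seed-decorated paths of length $\Theta(\log\log n)$. We take the enumeration of seeds from \cite{DL22}. Our last step, which compares rows under an approximate matching, is standard in seeded matching; see for example \cite{BCL+19,ABT22,Li24}.

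{\em Robust algorithms.} Ameen and Hajek \cite{AH24} studied the statistical limits of matching with corrupted vertices. The work closest to ours is \cite{Li24}. It combines a variant of the iteration of \cite{DL22} with the spectral cleaning of Ivkov and Schramm \cite{IS25}, analyzes the uncorrupted iteration by Gaussian conditioning, and then follows the effect of the corruption through a growing number of rounds.

{\em Planted cliques and convex relaxations.} Alon, Krivelevich and Sudakov \cite{AKS98} find a planted clique of size $c\sqrt N$ in an $N$-vertex random graph, for any constant $c>0$, by guessing a few of its vertices and running a spectral method on their common neighborhood. We apply this idea to the graph whose vertices are candidate pairs, a familiar object in spectral matching \cite{LH05}. Our program is a weakened form of the usual semidefinite relaxations of quadratic assignment \cite{ZKRW98}. The use of such programs against an adversary goes back at least to \cite{FK00}, and, as in \cite{GV16}, we analyze ours by approximating the objective uniformly over the feasible set. Relaxations with an $n\times n$ matrix variable have been analyzed for the Wigner model in \cite{FMWX23,MVVW26}, where the correlation is required to tend to $1$.

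{\em Random matrices with matrix coefficients.} Our norm estimate combines two known techniques. The first is decoupling by a random partition \cite[Section~6.1]{Ver18}. The second is the comparison of a block random matrix with a scalar one through the nonnegativity of mixed moments, as in Haagerup and Thorbj{\o}rnsen \cite{HT99} and Pisier \cite[Theorem~4.4]{Pis14}. We prove the versions that we need.

\subsection{Notations}

For a matrix $W$, we write $\|W\|_{\op}$ for its operator norm and $\|W\|_\infty$ for the largest absolute value of an entry. We write $W_{I\times J}$ for a submatrix, $W_I=W_{I\times I}$ for a principal submatrix, and $\langle W,W'\rangle$ for the entrywise inner product. The identity and all-ones matrices are $\mathbb I$ and $\mathbb J$, and $\mathbf 1_D$ is the indicator vector of a set $D$.

An \emph{edge} is a two-element subset of $[n]$. A \emph{pair} is an element $(u,v)\in[n]^2$, to be read as a proposal to match $u$ with $v$; it is \emph{true} if $v=\pi_*(u)$. The Kronecker product of two $n\times n$ matrices is indexed by pairs:
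\[
(X\otimes Y)_{(u,v),(u',v')}=X_{u,u'}Y_{v,v'}\,.
\]
A set of pairs $\Gamma$ is \emph{$\delta$-sparse} if for every $u$ the list $\{v:(u,v)\in\Gamma\}$ has at most $\delta n$ elements. Throughout, $n$ is sufficiently large in terms of $\rho$.

\section{Algorithms and discussions}\label{sec:alg}

\subsection{Overview of our algorithm}

The algorithm has four steps. It replaces all entries by their signs. It then guesses the partners of $K$ fixed vertices and keeps only the pairs that look plausible under the guess. For each guess it maximizes a relaxation of the overlap on the surviving pairs. Finally, it rounds the best solution by a matrix multiplication.

\subsection{Preprocessing and initialization}

Let $X'$ and $Y'$ have zero diagonal and off-diagonal entries $X'_{i,j}=\sgn(A'_{i,j})$ and $Y'_{i,j}=\sgn(B'_{i,j})$, where $\sgn(0)=1$. For the analysis, define $X,Y$ from $A,B$ in the same way. The vectors $(X_{i,j},Y_{\pi_*(i),\pi_*(j)})$, $i<j$, are independent. Each consists of two uniform signs whose product has mean
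\[
r=\tfrac2\pi\arcsin\rho\ \ge\ \tfrac2\pi\rho
\]
(see \cite[Lemma~3.6.6]{Ver18}). With $C_1\ge1$ the absolute constant of Lemma~\ref{lem-norm} below, set
\begin{equation}\label{eq-parameters}
\gamma=\frac{r^2}{100}\,,\qquad \delta=\Big(\frac{\gamma}{C_1}\Big)^2\,,\qquad K=\Big\lceil\frac{8}{r^2}\log\frac2\delta\Big\rceil\,.
\end{equation}
Note that $\delta\le\gamma$, and that $\epsilon\le\rho^2/1000$ implies $4\epsilon\le\gamma$.

A \emph{guess} is a sequence $\mathsf s=(s_1,\ldots,s_K)$ of distinct elements of $[n]$. The correct guess is $\mathsf s_*=(\pi_*(1),\ldots,\pi_*(K))$. The pairs that survive the guess $\mathsf s$ are
\begin{equation}\label{eq-def-Gamma'}
\Gamma'_{\mathsf s}=\Big\{(u,v)\in[n]^2:\ \sum_{k=1}^K X'_{u,k}Y'_{v,s_k}\ge\frac{rK}{2}\Big\}\,.
\end{equation}

\subsection{Semidefinite subroutine}

For a symmetric matrix $Z$ indexed by pairs, arrange its row sums in an $n\times n$ matrix:
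\[
P(Z)_{u,v}=\sum_{u',v'}Z_{(u,v),(u',v')}\,.
\]
For $\Gamma\subset[n]^2$, let $\mathcal Z(\Gamma)$ be the set of such $Z$ that vanish outside $\Gamma\times\Gamma$ and satisfy:
\begin{enumerate}
\item[(a)] $Z$ is positive semidefinite and $\tr Z\le1$;
\item[(b)] $Z$ has nonnegative entries, and every row sum and column sum of $P(Z)$ is at most $1$.
\end{enumerate}
For example, if $D\subset\Gamma$ is a nonempty partial matching, then $Z=\mathbf 1_D\mathbf 1_D^\top/|D|$ lies in $\mathcal Z(\Gamma)$, and $P(Z)$ is the $0/1$ matrix of $D$. Constraint (a) will control the noise, and constraint (b) will control the adversary.

For each guess $\mathsf s$ we compute a feasible point $Z_{\mathsf s}$ whose value is within $1$ of the optimum of
\begin{equation}\label{eq-SDP}
\max\big\{\langle X'\otimes Y',Z\rangle:\ Z\in\mathcal Z(\Gamma'_{\mathsf s})\big\}\,.
\end{equation}
Let $\widehat Z$ be a matrix of largest value among the $Z_{\mathsf s}$, and let $\widehat P=P(\widehat Z)$. Most of the mass of $\widehat P$ lies on true pairs.

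\begin{proposition}\label{prop-approx}
With probability $1-o(1)$, for every $\epsilon$-corruption we have
\[
\sum_{u\in[n]}\widehat P_{u,\pi_*(u)}\ge(1-0.21r)\,n\,.
\]
\end{proposition}

\subsection{Finishing and rounding}

Breaking ties arbitrarily, define
\begin{equation}\label{eq-def-pi-hat}
\widehat\pi(u)=\operatorname*{arg\,max}_{v\in[n]}\ (X'\widehat PY')_{u,v}\qquad\text{for }u\in[n]\,.
\end{equation}

\begin{thm}\label{main-thm}
With probability $1-o(1)$, for every $\epsilon$-corruption we have $\widehat\pi=\pi_*$.
\end{thm}

\subsection{Formal description of the algorithm and running time analysis}

\begin{algorithm}[H]
\caption{Matching by a pruned semidefinite program}\label{algo}
\begin{algorithmic}[1]
\STATE {\bf Input:} the matrices $A',B'$ and the correlation $\rho$.
\STATE Form the sign matrices $X',Y'$.
\STATE For each guess $\mathsf s$, form $\Gamma'_{\mathsf s}$ by \eqref{eq-def-Gamma'} and solve \eqref{eq-SDP} to additive error $1$.
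\STATE Let $\widehat Z$ be the solution of largest value, and let $\widehat P=P(\widehat Z)$.
\STATE {\bf Output:} the map $\widehat\pi$ in \eqref{eq-def-pi-hat}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop-time}
Algorithm~\ref{algo} can be implemented deterministically in time $n^{K+O(1)}$.
\end{proposition}

There are at most $n^K$ guesses, and each requires one semidefinite program of polynomial size. The routine details are in Appendix~\ref{app:time}. Since $K=O(\rho^{-2}\log(2/\rho))$, Theorem~\ref{main-thm} and Proposition~\ref{prop-time} together give Theorem~\ref{MAIN-THM}.

\section{Analysis of the algorithm}\label{sec:analysis}

Our arguments hold for any choice of the near-optimal points $Z_{\mathsf s}$ and any way of breaking ties. We may therefore relabel the vertices of $B$ and assume that $\pi_*=\mathsf{id}$. Let $\iota$ be the indicator vector of the true pairs $\{(u,u):u\in[n]\}$, and put
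\[
M=X\otimes Y-r\iota\iota^\top\,,\qquad M'=X'\otimes Y'-r\iota\iota^\top\,.
\]

\subsection{Heuristics}

This subsection is motivation only. The matrix $X\otimes Y$ has dimension $n^2$, and the true pairs form a planted block of size $n$ whose off-diagonal entries have mean $r$. The signal $r\iota\iota^\top$ has norm $rn$, while $\|X\otimes Y\|_{\op}\approx4n$. So the signal falls short of the noise by only a constant factor, as for the small planted cliques of \cite{AKS98}. The correct guess retains most true pairs but at most a $\delta$ fraction of all pairs. This should preserve the signal and reduce the noise to $O(\sqrt\delta\,n)$. The corruption affects only pairs with a coordinate in $Q\cup R$, and by constraint (b) these can contribute only $O(\epsilon n)$ to the objective.

\subsection{Proof of the main results}

For a guess $\mathsf s$, let $V_{\mathsf s}=[n]\setminus\{1,\ldots,K,s_1,\ldots,s_K\}$, and define the uncorrupted analogue of \eqref{eq-def-Gamma'} by
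\[
\Gamma_{\mathsf s}=\Big\{(u,v)\in V_{\mathsf s}^2:\ \sum_{k=1}^K X_{u,k}Y_{v,s_k}\ge\frac{rK}{2}\Big\}\,.
\]
We need two lemmas, neither of which involves the adversary. The first collects direct consequences of Hoeffding's inequality and is proved in Appendix~\ref{app:hoeffding}.

\begin{lemma}\label{lem-good-event}
With probability $1-o(1)$, all of the following hold:
\begin{enumerate}
\item[(1)] $\Gamma_{\mathsf s}$ is $\delta$-sparse for every guess $\mathsf s$;
\item[(2)] at most $\delta n$ vertices $u\in V_{\mathsf s_*}$ have $(u,u)\notin\Gamma_{\mathsf s_*}$;
\item[(3)] $\|XY-rn\mathbb I\|_\infty\le\gamma n$.
\end{enumerate}
\end{lemma}

The second is the main estimate and is proved in Section~\ref{subsec:norm}.

\begin{lemma}\label{lem-norm}
There is an absolute constant $C_1\ge1$ such that, for every fixed $\delta>0$, all sufficiently large $n$, and every deterministic $\delta$-sparse set $\Gamma\subset[n]^2$,
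\[
\mathbb P\big(\|M_\Gamma\|_{\op}>C_1\sqrt\delta\,n\big)\le2^{-\sqrt n}\,.
\]
\end{lemma}

In Section~\ref{subsec:prop} we deduce Proposition~\ref{prop-approx} from these lemmas. We first show that it gives exact recovery.

\begin{proof}[Proof of Theorem~\ref{main-thm}]
Work on the events of Proposition~\ref{prop-approx} and Lemma~\ref{lem-good-event}. The entries of $\widehat P$ lie in $[0,1]$ and sum to at most $n$. The entries of $X'$ and $Y'$ lie in $[-1,1]$. Hence
\[
\|X'(\widehat P-\mathbb I)Y'\|_\infty\le\sum_{u,v}\big|(\widehat P-\mathbb I)_{u,v}\big|\le2(n-\tr\widehat P)\le0.42\,rn\,.
\]
Next, $X'_{u,w}Y'_{w,v}=X_{u,w}Y_{w,v}$ whenever $w\notin Q\cup R$, so $\|X'Y'-XY\|_\infty\le4\epsilon n\le\gamma n$. Together with Item~(3) of Lemma~\ref{lem-good-event}, this gives
\[
\|X'\widehat PY'-rn\mathbb I\|_\infty\le0.42\,rn+2\gamma n<rn/2\,.
\]
Thus every row of $X'\widehat PY'$ has its unique maximum on the diagonal.
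\end{proof}

\subsection{Proof of Proposition~\ref{prop-approx}}\label{subsec:prop}

The set $\Gamma_{\mathsf s}$ is determined by the signs on edges with an endpoint outside $V_{\mathsf s}$. The matrix $M_{V_{\mathsf s}^2}$ is determined by the signs on edges inside $V_{\mathsf s}$. The two are therefore independent, and we may apply Lemma~\ref{lem-norm} conditionally on $\Gamma_{\mathsf s}$ whenever this set is $\delta$-sparse. Since $n^K2^{-\sqrt n}=o(1)$, with probability $1-o(1)$ the conclusions of Lemma~\ref{lem-good-event} hold and
\begin{equation}\label{eq-all-guesses}
\|M_{\Gamma_{\mathsf s}}\|_{\op}\le C_1\sqrt\delta\,n=\gamma n\qquad\text{for every guess }\mathsf s\,.
\end{equation}
Fix such an outcome and any $\epsilon$-corruption. The rest of the argument is deterministic. We claim that
\begin{equation}\label{eq-uniform}
\big|\langle X'\otimes Y',Z\rangle-r\,\iota^\top Z\iota\big|=|\langle M',Z\rangle|\le9\gamma n\qquad\text{for all $\mathsf s$ and all }Z\in\mathcal Z(\Gamma'_{\mathsf s})\,.
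\end{equation}

To see this, let $U=Q\cup R\cup([n]\setminus V_{\mathsf s})$, so that $|U|\le2\epsilon n+2K\le\gamma n$. Call a pair $(u,v)$ \emph{clean} if $u,v\notin U$. For such a pair, row $u$ of $X$ and row $v$ of $Y$ are uncorrupted. Hence a clean pair belongs to $\Gamma'_{\mathsf s}$ if and only if it belongs to $\Gamma_{\mathsf s}$, and $M'$ agrees with $M$ on entries indexed by two clean pairs.

Let $Z^\circ$ be obtained from $Z$ by setting to zero the rows and columns of all pairs that are not clean. Then $Z^\circ$ vanishes outside $\Gamma_{\mathsf s}\times\Gamma_{\mathsf s}$, and by (a) it is positive semidefinite with trace at most $1$. So \eqref{eq-all-guesses} gives
\[
|\langle M',Z^\circ\rangle|=|\langle M,Z^\circ\rangle|\le\gamma n\,.
\]
By (b) and the symmetry of $Z$, the entries of $Z-Z^\circ$ are nonnegative and sum to at most
\[
2\sum_{(u,v):\ u\in U\text{ or }v\in U}P(Z)_{u,v}\le4|U|\le4\gamma n\,.
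\]
Since $\|M'\|_\infty\le2$, we get $|\langle M',Z-Z^\circ\rangle|\le8\gamma n$. This proves \eqref{eq-uniform}.

Now take $\mathsf s=\mathsf s_*$, and let $D$ be the set of true pairs in $\Gamma'_{\mathsf s_*}$. By Item~(2) of Lemma~\ref{lem-good-event}, we have $|D|\ge n-|U|-\delta n\ge(1-2\gamma)n$. The matrix $Z_*=\mathbf 1_D\mathbf 1_D^\top/|D|$ lies in $\mathcal Z(\Gamma'_{\mathsf s_*})$ and satisfies $\iota^\top Z_*\iota=|D|$. The value of $\widehat Z$ is at least the value of $Z_*$ minus $1$. Applying \eqref{eq-uniform} to both matrices, we obtain
\[
r\,\iota^\top\widehat Z\iota\ \ge\ r|D|-1-18\gamma n\ \ge\ rn-21\gamma n\,.
\]
Finally, $\widehat Z$ has nonnegative entries, so $\tr\widehat P\ge\iota^\top\widehat Z\iota\ge(1-21\gamma/r)n=(1-0.21r)n$. \qed

\subsection{Proof of Lemma~\ref{lem-norm}}\label{subsec:norm}

Let $p=2\lceil\sqrt n\,\rceil$, and take $n$ so large that $p\le\min\{\delta n,n\}$. For a random matrix $W$, define the norm $\|W\|_{(p)}=(\mathbb E\|W\|_{\op}^p)^{1/p}$.

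We use the following standard bound \cite[Corollary~4.4.8]{Ver18}. Let $H$ be a symmetric matrix of dimension at most $d$ whose entries on and above the diagonal are independent, centered, and bounded by $2$ in absolute value. Then $\mathbb P(\|H\|_{\op}>c(\sqrt d+t))\le4e^{-t^2}$ for all $t>0$, where $c$ is an absolute constant. Integrating this tail gives an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq-Wigner}
\|H\|_{(p)}\le C_0\sqrt d\qquad\text{whenever }d\ge p\,.
\end{equation}

{\bf Step 1: Entries that use the same edge twice.} Let $N$ be obtained from $X\otimes Y$ by setting to zero the entries $X_{u,u'}Y_{v,v'}$ with $\{u,u'\}=\{v,v'\}$. The matrix $M-N$ has two kinds of nonzero entries. At position $((u,u),(u',u'))$ it equals $X_{u,u'}Y_{u,u'}-r$, and at position $((u,v),(v,u))$ with $u\ne v$ it equals $\pm1$. Thus $M-N$ is the direct sum of a signed permutation matrix and a matrix $H-r\mathbb I$, where $H$ is an $n\times n$ matrix to which \eqref{eq-Wigner} applies. Therefore
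\begin{equation}\label{eq-step-1}
\|(M-N)_\Gamma\|_{(p)}\le\|M-N\|_{(p)}\le C_0\sqrt n+1\,.
\end{equation}

{\bf Step 2: Decoupling.} Color each edge red or blue by an independent fair coin. Let $\Xr$ keep the entries of $X$ on red edges, and let $\Yb$ keep the entries of $Y$ on blue edges, with all other entries zero. The probability that an edge $e$ is red and an edge $f$ is blue equals $1/4$ if $e\ne f$, and $0$ if $e=f$. Hence $N$ is $4$ times the average of $\Xr\otimes\Yb$ over all colorings. By the triangle inequality,
\begin{equation}\label{eq-step-2}
\|N_\Gamma\|_{(p)}\le4\max_{\text{colorings}}\big\|(\Xr\otimes\Yb)_\Gamma\big\|_{(p)}\,.
\end{equation}

{\bf Step 3: Comparison with a Wigner matrix.} Fix a coloring. Then $\Xr$ and $\Yb$ are independent, because they use disjoint sets of edges. Let $W=(\Xr\otimes\Yb)_\Gamma$ and $L_u=\{v:(u,v)\in\Gamma\}$. If we group the pairs by their first coordinate, $W$ is a symmetric block matrix whose $(u,u')$ block is
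\[
\Xr_{u,u'}\,T_{u,u'}\,,\qquad\text{where }T_{u,u'}=\Yb_{L_u\times L_{u'}}\,.
\]
Expanding the trace and using independence, we get
\begin{equation}\label{eq-trace}
\mathbb E\tr W^p=\sum_{u_1,\ldots,u_p\in[n]}\mathbb E\big[\Xr_{u_1,u_2}\cdots\Xr_{u_p,u_1}\big]\cdot\mathbb E\tr\big(T_{u_1,u_2}\cdots T_{u_p,u_1}\big)\,,
\end{equation}
where the last trace is zero if some list $L_{u_i}$ is empty.

Each $T_{u,u'}$ is a submatrix of $\Yb_{L_u\cup L_{u'}}$, which has dimension at most $2\delta n$. So \eqref{eq-Wigner} gives $\|T_{u,u'}\|_{(p)}\le C_0\sqrt{2\delta n}$. By H\"older's inequality, the second factor in \eqref{eq-trace} is at most
\[
n\,\mathbb E\big[\|T_{u_1,u_2}\|_{\op}\cdots\|T_{u_p,u_1}\|_{\op}\big]\le n\big(C_0\sqrt{2\delta n}\big)^p\,.
\]
The first factor in \eqref{eq-trace} is \emph{nonnegative}: it is either zero or the mean of a monomial in independent uniform signs. The sum of the first factors is $\mathbb E\tr\big[(\Xr)^p\big]$, which is at most $n(C_0\sqrt n)^p$ by \eqref{eq-Wigner}. Since $p$ is even, we conclude that
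\begin{equation}\label{eq-step-3}
\|W\|_{(p)}\le(\mathbb E\tr W^p)^{1/p}\le n^{2/p}\,C_0^2\sqrt{2\delta}\,n\,.
\end{equation}

Combine \eqref{eq-step-1}, \eqref{eq-step-2} and \eqref{eq-step-3}. As $n^{2/p}\to1$ and $4\sqrt2<6$, we have $\|M_\Gamma\|_{(p)}\le6C_0^2\sqrt\delta\,n$ for large $n$. With $C_1=12C_0^2$, Markov's inequality gives $\mathbb P(\|M_\Gamma\|_{\op}>C_1\sqrt\delta\,n)\le2^{-p}\le2^{-\sqrt n}$. \qed

\section{Conclusions and open problems}

We have proved the robust matching theorem of \cite{Li24} and extended it to a constant fraction of corrupted vertices. Three features account for the brevity of the argument.

\emph{No iteration.} In \cite{DL22,Li24} the seeds start a process that amplifies a weak signal over a growing number of rounds, each of which reuses the same matrices. Here the seeds only reduce the noise by a constant factor. No features have to be constructed, and there is no dependence between rounds to control.

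\emph{No cleaning.} The algorithm never searches for corrupted rows. Once the entries are signs, constraint (b) bounds the influence of any small set of vertices.

\emph{No separate test of the guesses.} Inequality \eqref{eq-uniform} holds for wrong guesses too. Any solution of large value is therefore close to the truth, and no union bound over permutations is needed.

We mention two questions that the argument leaves open.

\underline{Dependence on the correlation.} We do not know the largest $\epsilon$ that an efficient algorithm can tolerate as a function of $\rho$. We have not tried to optimize the bound $\rho^2/1000$.

\underline{Sparse graphs.} The proof uses only that the edges carry independent pairs of correlated uniform signs, so it also applies to correlated Erd\H{o}s--R\'enyi graphs of density $1/2$. When the density tends to zero, the normalized entries are unbounded and our control of the adversary no longer applies. The question of robust almost exact matching in this regime, raised in \cite{Li24}, is not addressed here.

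\appendix

\section{Supplementary proofs in Section~\ref{sec:alg}}\label{app:time}

\begin{proof}[Proof of Proposition~\ref{prop-time}]
It suffices to solve \eqref{eq-SDP} to additive error $1$ in time $n^{O(1)}$ when $\Gamma=\Gamma'_{\mathsf s}$ is nonempty. We use the ellipsoid method in the following form \cite[Section~4.3]{GLS88}. Suppose a convex body has a polynomial time membership test, contains a given ball, and lies in another given ball. Given a rational linear objective and $\eta>0$, one can find a point within distance $\eta$ of the body whose value is at least that of every point lying $\eta$-deep in the body, minus $\eta$. This takes deterministic time polynomial in the input length and $\log(1/\eta)$.

We work in the space of symmetric matrices indexed by $\Gamma$, with the Frobenius norm. Membership in $\mathcal Z(\Gamma)$ can be tested in polynomial time, and by (a) this set lies in the unit ball. It also contains the ball of radius $n^{-4}$ around $Z_0=n^{-4}(\mathbb I+\mathbb J)$. Indeed, every matrix in that ball is positive semidefinite with entries in $[0,3n^{-4}]$, and each sum bounded in (a) or (b) has at most $n^3$ terms.

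Take $\eta=n^{-7}$. By convexity, the map $Z\mapsto(1-n^{-3})Z+n^{-3}Z_0$ sends feasible points to $\eta$-deep points, and it sends points within distance $\eta$ of $\mathcal Z(\Gamma)$ to feasible points. On all these points it changes the objective by at most $3/n$, because $X'\otimes Y'$ has Frobenius norm at most $n^2$. Applying this map to the output of the ellipsoid method gives a feasible point whose value is within $6/n+\eta\le1$ of the optimum.
\end{proof}

\section{Supplementary proofs in Section~\ref{sec:analysis}}\label{app:hoeffding}

\begin{proof}[Proof of Lemma~\ref{lem-good-event}]
Hoeffding's inequality says that a sum of $m$ independent variables, each taking values in an interval of length $\ell$, exceeds its mean by at least $t$ with probability at most $e^{-2t^2/(m\ell^2)}$. The same bound holds for the lower tail. In particular, among at most $n$ independent events of probability at most $\delta/2$ each, more than $\delta n$ occur with probability at most $e^{-\delta^2n/2}$.

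For Item~(1), fix a guess $\mathsf s$ and a vector $x\in\{\pm1\}^K$. The events $\{\sum_kx_kY_{v,s_k}\ge rK/2\}$, $v\in V_{\mathsf s}$, are independent, and each has probability at most $e^{-r^2K/8}\le\delta/2$ by \eqref{eq-parameters}. So with probability at least $1-(2n)^Ke^{-\delta^2n/2}$, at most $\delta n$ of them occur for every choice of $\mathsf s$ and $x$. Taking $x=(X_{u,k})_{k\le K}$ bounds the list of each $u\in V_{\mathsf s}$. The other lists are empty.

For Item~(2), recall that $\mathsf s_*=(1,\ldots,K)$. The products $X_{u,k}Y_{u,k}$, for $u>K$ and $k\le K$, are independent signs of mean $r$. So the events $\{(u,u)\notin\Gamma_{\mathsf s_*}\}$, $u\in V_{\mathsf s_*}$, are independent, and each has probability at most $e^{-r^2K/8}\le\delta/2$. Thus Item~(2) fails with probability at most $e^{-\delta^2n/2}$.

For Item~(3), the entry $(XY)_{u,v}=\sum_{w\ne u,v}X_{u,w}Y_{w,v}$ is a sum of at most $n$ independent signs. Its mean is $r(n-1)$ if $u=v$, and $0$ otherwise. By a union bound, Item~(3) fails with probability at most $2n^2e^{-(\gamma n-1)^2/(2n)}=o(1)$.
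\end{proof}

\end{document}
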